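\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\N{\mathcal{N}}
\def\B{\mathcal{B}}
\def\Reg{\mathcal{R}}
\def\Tr{\mathrm{Tr}}
\def\Cov{\mathrm{Cov}}
\def\eps{\varepsilon}
\def\xh{\hat{x}}
\def\tth{\tilde{\theta}}
\newcommand{\en}[1]{[\![#1]\!]}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\title{Adaptive Kalman filter with unknown noise covariance matrices\\ under measurement feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Kalman filtering with unknown constant noise covariance matrices is studied for Gaussian systems whose matrices are selected from the measurements by an arbitrary causal rule. The measurement difference autocovariance method can then converge to wrong covariances. A recursive filter of fixed size is constructed whose excess mean square state prediction error over the optimal filter, summed over $T$ steps, is $O(\log T)$. This order is optimal. It is assumed that the system matrices are bounded and uniformly observable along every trajectory, that the factor of the transition matrix which reacts to the latest measurement is uniformly invertible, and that the constants in these conditions and positive lower and upper bounds on the covariances are known. Neither stationarity nor excitation is needed. Under persistent excitation, the covariance estimates also converge almost surely. Feedback has an unavoidable price: the constant in the bound must grow at least exponentially with the dimension. If the observability Gramian is only nonsingular, without a uniform lower bound, there are systems on which every filter has linear worst-case excess error.
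\end{abstract}

\section{Introduction}

The Kalman filter is optimal when it is given the process and measurement noise covariance matrices $Q$ and $R$. Learning them from the measurements is a classical problem, for which correlation methods~\cite{mehra,belanger,odelson} are attractive because they reduce it to linear least squares. For linear time-varying systems, the measurement difference autocovariance (MDA) method gives consistent estimates under a rank condition~\cite{dunik}, even for unobservable systems~\cite{kost}. Finite-sample rates are known for dynamic regression~\cite{kozdoba}. Moghe, Akella and Zanetti~\cite{moghe} combined the MDA method with Riemannian optimization to obtain an adaptive filter, and studied its convergence to the optimal filter under uniform observability and persistent excitation.

These analyses take the system matrices to be independent of the noise. Yet a principal motivation given in~\cite{moghe} for the time-varying case is nonlinear estimation, where the matrices are computed from the data. Measurement-dependent matrices also arise when a sensor is pointed using the current estimate, when a plant is scheduled on its measured output, and when a bilinear plant operates under output feedback. Such systems are conditionally Gaussian, and the Kalman filter with the true covariances is their exact optimal filter~\cite{liptser,chen}.

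Feedback raises two obstacles to learning this filter. First, the regressors of a correlation method become correlated with its equation errors. Second, accurate prediction of the measurements need not imply accurate prediction of the state. A feedback rule can place the difference between two state estimates in the null space of the next measurement matrix, while the observability Gramian remains nonsingular.

Other approaches leave these obstacles open. Prediction error methods tolerate feedback when the loop forgets its past exponentially~\cite{ljung78}, but they call for a global off-line minimization. The absence of spurious minimizers is known for the gain of a time-invariant filter~\cite{simpson}, and recursive maximum likelihood has been analyzed for ergodic models~\cite{tadic}. For unknown time-invariant systems, polylogarithmic regret is attainable in measurement prediction~\cite{tsiamis}, while the regret in state estimation can be linear~\cite{ye}. A Bayesian mixture predicts the measurements well in logarithmic loss~\cite{barron}, but this gives neither a finite recursion nor a bound on the state error.

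In this paper, the adaptive filtering problem is solved for arbitrary causal feedback, under Assumptions~\ref{as:cov}--\ref{as:inv} below. These require known bounds on the covariances, boundedness and uniform observability along every trajectory, and uniform invertibility of the factor of the transition matrix that reacts to the latest measurement. A recursive filter of fixed size is shown to have state prediction regret $O(\log T)$, uniformly over all such feedback rules (Theorem~\ref{thm:main}). If the excitation condition of the MDA method is added, the covariances are recovered almost surely (Theorem~\ref{thm:cov}), although the MDA estimates themselves can be inconsistent (Proposition~\ref{prop:mda}). The order $\log T$ is optimal (Proposition~\ref{prop:log}), and the constant must be at least exponential in the dimension (Theorem~\ref{thm:price}). To the best of our knowledge, no convergence guarantee was previously available for a recursive adaptive Kalman filter under unrestricted feedback of this kind.

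The main new tool is an observability inequality that survives feedback (Lemma~\ref{lem:obs}). To hide a state discrepancy, the feedback must exploit the innovations, and it cannot do so in a window where they all happen to be small. The inequality also shows that the linearization error of the filter is a small multiple of its own measurement prediction error, which removes the need for excitation. The components of the algorithm are classical: recursive prediction error updates~\cite{ljungsod}, analyzed here like the online Newton step~\cite{hazan}; a bank of filters~\cite{magill}; and exponential weights with a doubling range~\cite{cesa}. The closest precedent is the monitored recursion of Lai and Ying~\cite{laiying} for ARMAX models, which is localized by an auxiliary consistent estimator. No such estimator need exist here. The bank is very large, so the result establishes what is achievable and is not offered as a practical design. The linearization error of an extended Kalman filter is outside its scope.

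Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:alg} describes the filter. Convergence is proved in Section~\ref{sec:stab}. Section~\ref{sec:ex} contains the lower bounds, and Section~\ref{sec:conc} concludes.

\noindent\textit{Notation:} The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $|z|_V^2=z^\top Vz$. Pairs of symmetric matrices of sizes $n$ and $p$ are identified isometrically with $\R^d$, where $d=n(n+1)/2+p(p+1)/2$. The transition matrix is $\phi_{i,k}=F_{i-1}\cdots F_k$, with $\phi_{k,k}=I$. Positive constants $C$, $c$ and $\rho<1$ may change from line to line. Unless stated otherwise, they depend only on $n$, $p$ and the constants in Assumptions~\ref{as:cov}--\ref{as:inv}. For a horizon $T\ge2$, we write $\en{f}=\E\sum_{k<T}|f_k|^2$.

\section{Adaptive Filter Formulation}\label{sec:form}

\subsection{Problem Formulation}

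Consider, for $k\ge0$, the system
\begin{equation}\label{eq:sys}
x_{k+1}=F_kx_k+G_ku_k+w_k,\qquad y_k=H_kx_k+v_k,
\end{equation}
with $x_k\in\R^n$ and $y_k\in\R^p$. The initial state $x_0\sim\N(\xh_0,P_0)$, the noises $w_k\sim\N(0,Q)$ and $v_k\sim\N(0,R)$, and a random element $\omega$ representing external signals are mutually independent. Let $\F_k=\sigma(\omega,y_0,\dots,y_{k-1})$.

The matrix $H_k$ is any $\F_k$-measurable matrix, and $F_k$ and $G_ku_k$ are $\F_{k+1}$-measurable. In particular, they may depend on the output of the adaptive filter. The filter is told their realized values, but not the rule that generates them. The system is in \emph{open loop} if $F_k$ and $H_k$ depend only on $\omega$.

\begin{assum}\label{as:cov}
The pair $\theta=(Q,R)$ is unknown. The quantities $\xh_0$ and $P_0$ are known, as are constants $0<a\le b$ with $aI\preceq Q,R,P_0\preceq bI$.
\end{assum}

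\begin{assum}\label{as:obs}
There are known constants $s\ge0$ and $\alpha,\beta>0$ such that, with probability one and for all $k$,
\[
\|F_k\|,\|H_k\|\le\beta,\qquad M_k=\sum_{i=k}^{k+s}\phi_{i,k}^\top H_i^\top H_i\phi_{i,k}\succeq\alpha I .
\]
\end{assum}

\begin{assum}\label{as:inv}
There is a factorization $F_k=U_kF_k^0$ in which $F_k^0$ is $\F_k$-measurable and $\|U_k\|,\|U_k^{-1}\|\le\beta$.
\end{assum}

The filter does not use this factorization. Assumption~\ref{as:inv} holds if $F_k$ is uniformly invertible. It also holds if $F_k$, singular or not, is chosen before $y_k$ is seen, as in open loop. The plant need not be stable.

The optimal predictor $\xh_k^o$ is the conditional mean of $x_k$ given $\F_k$. The \emph{regret} of a causal predictor $\xh_k$ is its cumulative excess mean square error,
\[
\Reg_T=\E\sum_{k<T}\big(|x_k-\xh_k|^2-|x_k-\xh_k^o|^2\big)=\E\sum_{k<T}|\xh_k-\xh^o_k|^2 .
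\]

\subsection{Measurement Difference Autocovariance approach}\label{sub:mda}

After subtracting the known response to the inputs from the measurements, define
\begin{equation}\label{eq:Z}
J_k=M_k^{-1}\sum_{i=k}^{k+s}\phi_{i,k}^\top H_i^\top y_i,\qquad Z_k=J_{k+1}-F_kJ_k .
\end{equation}
A free response $y_i=H_i\phi_{i,k}x$ gives $J_k=x$ and $Z_k=0$. Hence $Z_k$ is a linear combination of the noises at times $k,\dots,k+s+1$, with bounded coefficients.

By the \emph{frozen model} we mean Eq.~\eqref{eq:sys} with the realized matrices treated as deterministic, with no input, and with fresh noise. In the frozen model, the matrices $\Cov(Z_{k+l},Z_k)$ for $0\le l\le s+1$ are linear in $\theta$. Let $D_k\theta$ be the list of their entries. Up to indexing, $D_k$ is the regressor of~\cite{dunik,moghe}, and the MDA method fits $D_k\theta$ to the products $Z_{k+l}Z_k^\top$ by least squares. Persistent excitation is the following condition.

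\begin{assum}\label{as:pe}
There are $t\ge0$ and $\alpha'>0$ such that $\sum_{j=k}^{k+t}D_j^\top D_j\succeq\alpha'I$ for all $k$, with probability one.
\end{assum}

Under feedback, this condition does not make the method consistent.

\begin{prop}\label{prop:mda}
There is a scalar system with $Q=R=1$, satisfying Assumptions~\ref{as:cov}--\ref{as:pe}, for which the unweighted MDA estimates converge almost surely to $(Q_\infty,R_\infty)\approx(0.27,1.47)$. A Kalman filter whose covariances converge to this limit has linear regret.
\end{prop}

\begin{proof}
Take $H_k=P_0=1$, $\xh_0=u_k=0$ and $s=0$. Let $F_k=0$ for odd $k$. For even $k$, the measurement $y_k$ is $\N(0,2)$. Set $F_k=1$ if $|y_k|$ is below its median, and $F_k=2$ otherwise. The pairs $(y_k,y_{k+1})$ with $k$ even are independent and identically distributed, and $Z_k=y_{k+1}-F_ky_k=w_k+v_{k+1}-F_kv_k$.

Fix an even $k\ge2$ and write $y=y_k$, $F=F_k$ and $g=y^2-2$. The products with nonzero regressors in this period are $Z_{k-1}^2=y^2$, $Z_k^2$ and $Z_kZ_{k-1}$. In the coordinates $(Q+R,R)$, their regressors are $(1,0)$, $(1,F^2)$ and $(0,-F)$. Thus all four assumptions hold.

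Given $y$, the noise $v_k$ is $\N(y/2,1/2)$. The three equation errors at the true parameter therefore have conditional means $g$, $F^2g/4$ and $-Fg/2$. Put $\chi=\E[g\,\mathbf 1\{F=2\}]\approx0.857$. By the strong law, the estimation error in these coordinates converges to
\[
\begin{bmatrix}2&5/2\\5/2&11\end{bmatrix}^{-1}\begin{bmatrix}3\chi/4\\21\chi/4\end{bmatrix}=\frac{\chi}{42}\begin{bmatrix}-13\\23\end{bmatrix}.
\]
Hence $Q_\infty=1-6\chi/7$ and $R_\infty=1+23\chi/42$. For even $k$, the optimal prediction of $x_{k+1}$ is $F_ky_k/2$. The adaptive filter replaces $1/2$ by a factor tending to $Q_\infty/(Q_\infty+R_\infty)\approx0.15$. The strong law and Fatou's lemma give linear regret.
\end{proof}

\subsection{Adaptive Kalman Filter}

Let $\Theta=\{(Q,R):aI\preceq Q,R\preceq bI\}$. A sequence $\theta_k=(Q_k,R_k)$ is \emph{admissible} if $\theta_k$ is $\F_k$-measurable and $\frac a2I\preceq Q_k,R_k\preceq2bI$. The filter that it drives starts from $(\xh_0,P_0)$ and is given by
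\begin{equation}\label{eq:akf}
\begin{gathered}
S_k=H_kP_kH_k^\top+R_k,\quad L_k=P_kH_k^\top S_k^{-1},\quad K_k=F_kL_k,\quad A_k=F_k-K_kH_k,\\
\eps_k=y_k-H_k\xh_k,\qquad \xh_{k+1}=F_k\xh_k+G_ku_k+K_k\eps_k,\\
P_{k+1}=A_kP_kA_k^\top+K_kR_kK_k^\top+Q_k .
\end{gathered}
\end{equation}
Quantities computed with $\theta_k\equiv\theta$ carry the superscript $o$, and the corresponding innovation is denoted by $e_k$. Given $\F_k$, the state is $\N(\xh_k^o,P_k^o)$ and $e_k$ is $\N(0,S_k^o)$. This follows by induction from Gaussian conditioning; see~\cite{liptser,chen}. In particular, $g_k=(S_k^o)^{-1/2}e_k$ is standard normal and independent of $\F_k$.

\section{Fixed Trust-Region method}\label{sec:alg}

Fix $0<r\le\min(1/2,a/2)$. Cover $\Theta$ by $N\le(C/r)^d$ closed balls $\B^1,\dots,\B^N$ of diameter $r$, with centers in $\Theta$. Each ball serves as a permanent trust region for one filter of the form~\eqref{eq:akf}. The estimates in each ball are admissible, and in particular positive definite.

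\subsection{Cost function and local update}

The ball index is omitted in this subsection. For a direction $\nu=(\nu^Q,\nu^R)\in\R^d$, propagate the sensitivities
\begin{equation}\label{eq:sens}
\begin{aligned}
\dot S_k[\nu]&=H_k\dot P_k[\nu]H_k^\top+\nu^R, &\dot P_{k+1}[\nu]&=A_k\dot P_k[\nu]A_k^\top+K_k\nu^RK_k^\top+\nu^Q,\\
\dot L_k[\nu]&=(\dot P_k[\nu]H_k^\top-L_k\dot S_k[\nu])S_k^{-1},\quad &\dot x_{k+1}[\nu]&=A_k\dot x_k[\nu]+F_k\dot L_k[\nu]\eps_k,
\end{aligned}
\end{equation}
from $\dot P_0=0$ and $\dot x_0=0$. These maps are linear in $\nu$. Define
\begin{equation}\label{eq:reg}
\begin{gathered}
z_k=(\eps_k,\ \eps_k\eps_k^\top-S_k),\qquad \Phi_k\nu=(H_k\dot x_k[\nu],\ \dot S_k[\nu]),\\
m_k=1+\max_{j<k}|\eps_j|^2,\qquad V_k=r^{-2}m_kI+\sum_{j\le k}\Phi_j^\top\Phi_j ,
\end{gathered}
\end{equation}
with $m_{-1}=m_0=1$ and $V_{-1}=r^{-2}I$. Starting from the center of the ball, the estimate is updated by
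\begin{equation}\label{eq:upd}
\theta_{k+1}=\arg\min_{\vartheta\in\B}\big|\vartheta-\theta_k-V_k^{-1}\Phi_k^\top z_k\big|_{V_k}^2 .
\end{equation}
This is a strictly convex trust-region subproblem.

\subsection{Combining the trust regions}

The loss of filter $i$ is $\ell_k^i=(\eps_k^i)^\top(S_k^i)^{-1}\eps_k^i+\log\det S_k^i$. The filters are combined with probability weights $\pi_k^i$, as described in Algorithm~\ref{alg}. The number of stored variables and the work per step do not depend on $k$.

\begin{algorithm}[h]
\caption{Adaptive Kalman filter under measurement feedback}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Initialization:} $\pi_0^i=1/N$, $\Lambda_0=1$
\For{$k=0,1,\dots$}
\State Output $\xh_k=\sum_i\pi_k^i\xh_k^i$, \ $\hat\theta_k=\sum_i\pi_k^i\theta_k^i$, \ $\bar\theta_k=\frac1{k+1}\sum_{j\le k}\hat\theta_j$
\State Receive $H_k$, $y_k$, $F_k$, $G_ku_k$ and update every filter \Comment{Eqs.~\eqref{eq:akf}--\eqref{eq:upd}}
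\If{$\max_i|\ell_k^i|\le\Lambda_k$}
\State $\Lambda_{k+1}=\Lambda_k$ and $\pi_{k+1}^i\propto\pi_k^i\exp(-r\ell_k^i/\Lambda_k)$ \Comment{ordinary step}
\Else
\State $\Lambda_{k+1}=2\max_i|\ell_k^i|$ and $\pi_{k+1}^i=1/N$ \Comment{reset}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Since $r\le1/2$, both branches give
\begin{equation}\label{eq:slow}
\pi_{k+1}^i\ge\pi_k^i/(3N).
\end{equation}

\section{Stability Analysis}\label{sec:stab}

Assumptions~\ref{as:cov}--\ref{as:inv} are in force throughout this section. Constants do not depend on $r$ until $r$ is fixed in the proof of Theorem~\ref{thm:main}. For a filter driven by an admissible sequence, write
\begin{gather*}
\delta_k=\xh_k^o-\xh_k,\qquad \tth_k=(\tilde Q_k,\tilde R_k)=\theta-\theta_k,\qquad \sigma_k=\theta_{k+1}-\theta_k,\\
\Delta X_k=X_k^o-X_k\quad(X=P,S,L,K),\qquad B_k=F_k^0\Delta L_k,\qquad \mu_k=(H_k\delta_k,\ \Delta S_k).
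\end{gather*}
Thus $\Delta K_k=U_kB_k$, and both $B_k$ and $\mu_k$ are $\F_k$-measurable. The vector $\mu_k$ is the error in the predicted mean and covariance of $y_k$.

\subsection{Exponential stability and error equations}

The first lemma is the usual stability argument~\cite{anderson}, applied along each trajectory.

\begin{lem}\label{lem:stab}
For every admissible sequence, $\frac a2I\preceq P_k\preceq CI$ and $\|A_{k-1}\cdots A_j\|\le C\rho^{k-j}$.
\end{lem}

\begin{proof}
The lower bound is immediate. For the upper bound, $P_k$ is the least prediction error covariance in the frozen model with noise covariances $\theta_j$ at time $j$. For $k>s$, the predictor $\phi_{k,k-s-1}J_{k-s-1}$ from Eq.~\eqref{eq:Z} has an error that is a bounded combination of the noises in one window. For $k\le s$, the prior mean has bounded error covariance. Finally, $A_kP_kA_k^\top\preceq P_{k+1}-\frac a2I\preceq\rho^2P_{k+1}$, and iteration gives the last claim.
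\end{proof}

Consequently, a recursion $\xi_{k+1}=A_k\xi_k+f_k$ with $\xi_0=0$ satisfies
\begin{equation}\label{eq:io}
|\xi_k|\le C\sum_{j<k}\rho^{k-j}|f_j|,\qquad \sum_{k<T}|\xi_k|^2\le C\sum_{k<T}|f_k|^2
\end{equation}
on every trajectory. The same is true for matrix recursions with $A_k$ or $A_k^o$ on either side. In particular, $\dot P_k$, $\dot S_k$ and $\dot L_k$ are bounded, and $\|\dot x_k\|^2\le Cm_k$.

\begin{lem}\label{lem:err}
For every admissible sequence, $\eps_k=e_k+H_k\delta_k$ and
\begin{align}
\delta_{k+1}&=A_k\delta_k+\Delta K_ke_k=A_k^o\delta_k+\Delta K_k\eps_k,\label{eq:delta}\\
\Delta S_k&=H_k\Delta P_kH_k^\top+\tilde R_k,\qquad \Delta L_kS_k^o=\Delta P_kH_k^\top-L_k\Delta S_k,\label{eq:dL}\\
\Delta P_{k+1}&=A_k^o\Delta P_kA_k^\top+K_k^o\tilde R_kK_k^\top+\tilde Q_k\label{eq:dP1}\\
&=A_k\Delta P_kA_k^\top+K_k\tilde R_kK_k^\top+\tilde Q_k-\Delta K_kS_k^o\Delta K_k^\top .\label{eq:dP2}
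\end{align}
Moreover,
\begin{equation}\label{eq:mom}
\E|\delta_k|^2\le C,\quad |\delta_k|^2\le Cm_k,\quad m_{k+1}\le Cm_k(1+|e_k|^2),\quad m_T\le Cm_T^o,\quad \E m_T^o\le C\log T,
\end{equation}
where $m_T^o=1+\max_{j<T}|e_j|^2$.
\end{lem}

\begin{proof}
Eqs.~\eqref{eq:delta} and~\eqref{eq:dL} follow by subtraction. The identity $A_kP_kH_k^\top=K_kR_k$ gives $P_{k+1}=F_kP_kA_k^\top+Q_k$, and likewise $P^o_{k+1}=A_k^oP_k^oF_k^\top+Q$. Substituting $F_k=A_k^o+K_k^oH_k$ in the first equation and $F_k=A_k+K_kH_k$ in the second gives
\[
P_{k+1}=A_k^oP_kA_k^\top+K_k^oR_kK_k^\top+Q_k,\qquad P^o_{k+1}=A_k^oP^o_kA_k^\top+K_k^oRK_k^\top+Q .
\]
This proves Eq.~\eqref{eq:dP1}. For Eq.~\eqref{eq:dP2}, insert $A_k^o=A_k-\Delta K_kH_k$ and $K_k^o=K_k+\Delta K_k$, and note that $A_k\Delta P_kH_k^\top-K_k\tilde R_k=\Delta K_kS_k^o$ by Eq.~\eqref{eq:dL}.

The first four bounds in Eq.~\eqref{eq:mom} follow by applying Eq.~\eqref{eq:io} to the two forms of Eq.~\eqref{eq:delta}. The last is the Gaussian maximal inequality, since $|e_j|\le C|g_j|$.
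\end{proof}

\subsection{Observability under feedback}

The next statement bounds the state and gain errors by the measurement prediction error. It does not require the filter to be close to the optimal one.

\begin{lem}\label{lem:obs}
Let $\pi_k\in[0,1]$ be $\F_k$-measurable, with $\pi_{k+1}\ge\lambda\pi_k$ for a constant $\lambda\in(0,1]$. There is a constant $C_\lambda$ such that, for every admissible sequence,
\[
\E\sum_{k<T}\pi_k\big(|\delta_k|^2+|B_k|^2\big)\le C_\lambda\Big(1+\E\sum_{k<T}\pi_k|H_k\delta_k|^2\Big).
\]
\end{lem}

\begin{proof}
By Eq.~\eqref{eq:delta}, $\delta_{k+1}=U_k\big(F_k^0(I-L_kH_k)\delta_k+B_ke_k\big)$. The first term in the parentheses is $\F_k$-measurable, and $S_k^o\succeq aI$. Hence
\begin{equation}\label{eq:Blow}
\E\big[|\delta_{k+1}|^2\mid\F_k\big]\ge a\beta^{-2}|B_k|^2 .
\end{equation}
Next write $\delta_{j+1}=F_j\delta_j+f_j$ with $f_j=U_jB_je_j-K_jH_j\delta_j$. Then
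\[
H_i\phi_{i,k}\delta_k=H_i\delta_i-\sum_{j=k}^{i-1}H_i\phi_{i,j+1}f_j ,
\]
and Assumption~\ref{as:obs} gives, with probability one,
\begin{equation}\label{eq:path}
|\delta_k|^2\le C\sum_{i=0}^s|H_{k+i}\delta_{k+i}|^2+C\sum_{i=0}^{s-1}|B_{k+i}|^2|g_{k+i}|^2 .
\end{equation}

The last sum is made small by concentrating on windows with small innovations. Fix $\eta>0$. With $g\sim\N(0,I_p)$, define recursively, for $0\le i<s$,
\[
\tau_i^2=\eta\,\kappa_0\cdots\kappa_{i-1},\qquad \kappa_i=\Pr\{|g|\le\tau_i\}>0,
\]
where an empty product equals one. Put
\[
W_i=\prod_{j<i}\kappa_j^{-1}\mathbf 1\{|g_{k+j}|\le\tau_j\},\qquad 0\le i\le s .
\]
Then $W_i$ is a martingale for $(\F_{k+i})_i$, with $W_0=1$ and $W_i\le\eta/\tau_i^2$ for $i<s$. Since $\pi_k|B_{k+i}|^2$ is $\F_{k+i}$-measurable,
\[
\E\big[\pi_kW_s|B_{k+i}|^2|g_{k+i}|^2\big]\le\tau_i^2\,\E\big[\pi_kW_i|B_{k+i}|^2\big]\le\eta\,\E\big[\pi_k|B_{k+i}|^2\big].
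\]
Multiply Eq.~\eqref{eq:path} by $\pi_kW_s$ and take expectations. As $\E[W_s\mid\F_k]=1$ and $W_s$ is bounded in terms of $\eta$,
\begin{equation}\label{eq:quiet}
\E\,\pi_k|\delta_k|^2\le C_\eta\sum_{i=0}^s\E\,\pi_k|H_{k+i}\delta_{k+i}|^2+C\eta\sum_{i=0}^{s-1}\E\,\pi_k|B_{k+i}|^2 .
\end{equation}

Let $\mathcal X$, $\mathcal Y$ and $\mathcal W$ be the sums over $k<T$ of $\E\pi_k|\delta_k|^2$, $\E\pi_k|H_k\delta_k|^2$ and $\E\pi_k|B_k|^2$. Sum Eqs.~\eqref{eq:Blow} and~\eqref{eq:quiet}, using $\pi_k\le\lambda^{-i}\pi_{k+i}$. The boundedly many terms with index at least $T$ have bounded expectation, so
\[
\mathcal W\le C\lambda^{-1}(1+\mathcal X),\qquad \mathcal X\le C_\eta\lambda^{-s}(1+\mathcal Y)+C\eta\lambda^{-s}(1+\mathcal W).
\]
Choosing $\eta$ to be a sufficiently small multiple of $\lambda^{s+1}$ proves the lemma.
\end{proof}

\subsection{Convergence of the state estimate}

For the filter in a given ball, set $\gamma_k=\Tr\{\Phi_kV_k^{-1}\Phi_k^\top\}$ and $q_k=|\Phi_k^\top z_k|^2_{V_k^{-1}}$.

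\begin{lem}\label{lem:step}
In every ball, whether or not it contains $\theta$,
\[
m_k|\sigma_k|^2\le r^2q_k,\qquad q_k\le C\gamma_k(1+|e_k|^4)+Cr^2|\mu_k|^2,\qquad \E\sum_{k<T}\gamma_k\le C\log T .
\]
\end{lem}

\begin{proof}
The update~\eqref{eq:upd} is a projection in the $V_k$ norm, so $|\sigma_k|^2_{V_k}\le q_k$. Since $V_k\succeq r^{-2}m_kI$, the first bound follows.

Split $\gamma_k=\gamma_k'+\gamma_k''$ according to the two components of $\Phi_k$. The bounds on the sensitivities give $\gamma_k'\le Cr^2$ and $\gamma_k''\le Cr^2/m_k$. Also
\[
q_k\le C\gamma_k'\big(|e_k|^2+|H_k\delta_k|^2\big)+C\gamma_k''\big(1+|e_k|^4+|H_k\delta_k|^4\big).
\]
The second bound follows because $|H_k\delta_k|^2\le Cm_k$.

Finally, $\gamma_k\le\Tr\{I-V_k^{-1}V_{k-1}\}\le\log\det V_k-\log\det V_{k-1}$, and $r^2V_{T-1}\preceq CTm_TI$. Thus $\sum_{k<T}\gamma_k\le d\log(CTm_T)$, and Eq.~\eqref{eq:mom} gives the third bound.
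\end{proof}

\begin{lem}\label{lem:local}
If $r$ is smaller than a constant $c$ and $\theta\in\B$, then the filter in $\B$ satisfies $\en{\mu}\le C\log T$.
\end{lem}

\begin{proof}
Here $|\tth_k|\le r$. By Eqs.~\eqref{eq:dP1}, \eqref{eq:io} and~\eqref{eq:dL}, the quantities $\Delta P_k$, $\Delta S_k$, $\Delta K_k$, $\dot S_k[\tth_k]$ and $\dot L_k[\tth_k]$ all have norm at most $Cr$.

Since $\gamma_k$ and $\mu_k$ are $\F_k$-measurable, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:qsum}
\E\sum_{k<T}(1+|e_k|^2)q_k\le C\log T+Cr^2\en{\mu}.
\end{equation}
By Eq.~\eqref{eq:mom}, $m_{k+1}|\sigma_k|^2\le C(1+|e_k|^2)q_k$. Hence $\mathcal D=\E\sum_{k<T}m_{k+1}|\sigma_k|^2$ obeys the same bound.

Define the linearization errors $\Xi_k=\Delta P_k-\dot P_k[\tth_k]$ and $\xi_k=\delta_k-\dot x_k[\tth_k]$, which vanish at $k=0$. Subtracting Eq.~\eqref{eq:sens} from the equations of Lemma~\ref{lem:err} gives the exact recursions
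\begin{align*}
\Xi_{k+1}&=A_k\Xi_kA_k^\top-\Delta K_kS_k^o\Delta K_k^\top+\dot P_{k+1}[\sigma_k],\\
\xi_{k+1}&=A_k\xi_k+U_kY_ke_k-F_k\dot L_k[\tth_k]H_k\delta_k+\dot x_{k+1}[\sigma_k],
\end{align*}
where
\[
Y_k=F_k^0\big(\Delta L_k-\dot L_k[\tth_k]\big)=\big(F_k^0(I-L_kH_k)\Xi_kH_k^\top-B_k\Delta S_k\big)S_k^{-1}.
\]
The matrix $Y_k$ is $\F_k$-measurable, and $|Y_k|\le C|\Xi_k|+Cr|B_k|$. Also $|\Delta K_kS_k^o\Delta K_k^\top|\le Cr|B_k|$. Thus Eq.~\eqref{eq:io} yields
\[
\en{\Xi}\le Cr^2\en{B}+C\mathcal D,\qquad \en{\xi}\le C\en{\Xi}+Cr^2\big(\en{B}+\en{\mu}\big)+C\mathcal D .
\]
Lemma~\ref{lem:obs} with $\pi_k\equiv1$ gives $\en{B}\le C(1+\en{\mu})$. The regression error
\[
\varrho_k=\mu_k-\Phi_k\tth_k=(H_k\xi_k,\ H_k\Xi_kH_k^\top)
\]
therefore satisfies
\begin{equation}\label{eq:self}
\en{\varrho}\le C\log T+Cr^2\en{\mu}.
\end{equation}

It remains to bound $\en{\mu}$ in terms of $\en{\varrho}$. Since $\theta\in\B$, the projection~\eqref{eq:upd} gives
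\begin{align*}
|\tth_{k+1}|^2_{V_k}&\le|\tth_k|^2_{V_k}-2\langle\Phi_k\tth_k,z_k\rangle+q_k\\
&\le|\tth_k|^2_{V_{k-1}}+(m_k-m_{k-1})+|\Phi_k\tth_k|^2-2\langle\Phi_k\tth_k,z_k\rangle+q_k .
\end{align*}
Summing, and using $|\tth_0|^2_{V_{-1}}\le1$, we obtain
\[
\sum_{k<T}\big(2\langle\Phi_k\tth_k,z_k\rangle-|\Phi_k\tth_k|^2\big)\le m_T+\sum_{k<T}q_k .
\]
Now $\E[z_k\mid\F_k]=\mu_k+(0,\,H_k\delta_k\delta_k^\top H_k^\top)$, and the second component of $\Phi_k\tth_k$ has norm at most $Cr$. The $k$th term on the left thus has conditional mean at least $|\mu_k|^2-|\varrho_k|^2-Cr|\mu_k|^2$. With Eqs.~\eqref{eq:mom}, \eqref{eq:qsum} and~\eqref{eq:self}, this gives
\[
\en{\mu}\le C\log T+Cr\en{\mu}.
\]
Since $\en{\mu}$ is finite, the claim follows when $Cr\le1/2$.
\end{proof}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:cov}--\ref{as:inv}, there are $r>0$ and $C<\infty$, depending only on $n,p,a,b,\alpha,\beta,s$, such that Algorithm~\ref{alg} satisfies
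\[
\Reg_T\le C\log T\qquad(T\ge2)
\]
for every $\theta\in\Theta$ and every feedback rule. Moreover, with probability one,
\[
\sum_{k<T}|\xh_k-\xh_k^o|^2=O\big(\log T\,(\log\log T)^2\big).
\]
\end{thm}

\begin{proof}
Number the balls so that $\theta\in\B^1$. Let $X_k^i=\ell_k^i-\ell_k^o$, where $\ell_k^o$ is the loss of the optimal filter. Omitting indices, and writing $h=H\delta$,
\[
\E[X\mid\F_k]=h^\top S^{-1}h+\Tr\{S^{-1}S^o\}-p-\log\det(S^{-1}S^o),
\]
and $|X|\le C|\Delta S|(1+|e|^2)+C|h||e|+C|h|^2$. The eigenvalues of $S$ and $S^o$ lie in a fixed compact subset of $(0,\infty)$. Also $|h|^2\le Cm_k^i\le C\Lambda_k$, because $\Lambda_k\ge1$ bounds all earlier losses. Hence
\begin{equation}\label{eq:kl}
c|\mu_k^i|^2\le\E[X_k^i\mid\F_k]\le C|\mu_k^i|^2,\qquad \E[(X_k^i)^2\mid\F_k]\le C\Lambda_k\,\E[X_k^i\mid\F_k].
\end{equation}

Put $\Gamma_k^i=X_k^i-X_k^1=\ell_k^i-\ell_k^1$ and $\eta_k=r/\Lambda_k$. At an ordinary step, $|\eta_k\Gamma_k^i|\le1$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ then gives
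\[
\log\frac{\pi_{k+1}^1}{\pi_k^1}=-\log\sum_i\pi_k^ie^{-\eta_k\Gamma_k^i}\ge\eta_k\sum_i\pi_k^i\Gamma_k^i-\eta_k^2\sum_i\pi_k^i(\Gamma_k^i)^2 .
\]
Between resets, $\eta_k$ is constant and the left side sums to at most $\log N$. At a reset, $\sum_i\pi_k^i\Gamma_k^i\le\Lambda_{k+1}$. Each reset at least doubles the threshold, so the distinct thresholds up to time $T$ sum to at most $2\Lambda_T$. Consequently,
\[
\sum_{k<T}\sum_i\pi_k^i\Gamma_k^i\le2\Big(1+\frac{\log N}{r}\Big)\Lambda_T+\sum_{k<T}\frac r{\Lambda_k}\sum_i\pi_k^i(\Gamma_k^i)^2 .
\]
By Eq.~\eqref{eq:mom}, $\Lambda_T\le Cm_T^o$ and $\E\Lambda_T\le C\log T$. Let $\mathcal L=\E\sum_{k<T}\sum_i\pi_k^iX_k^i$ and $\mathcal L^1=\E\sum_{k<T}X_k^1$. Taking expectations and using Eq.~\eqref{eq:kl},
\[
\mathcal L-\mathcal L^1\le C\Big(1+\frac{\log N}r\Big)\log T+Cr(\mathcal L+\mathcal L^1).
\]

Now fix $r$ so that $Cr\le1/2$ and Lemma~\ref{lem:local} applies. From here on, $r$ and $N$ are constants. Lemma~\ref{lem:local} and Eq.~\eqref{eq:kl} give $\mathcal L^1\le C\log T$, and hence $\E\sum_{k<T}\sum_i\pi_k^i|\mu_k^i|^2\le C\log T$. By Eq.~\eqref{eq:slow}, Lemma~\ref{lem:obs} applies to each filter with its own weights and $\lambda=1/(3N)$. Summing over $i$,
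\begin{equation}\label{eq:all}
\E\sum_{k<T}\sum_i\pi_k^i\big(|\delta_k^i|^2+|\Delta K_k^i|^2+|\Delta S_k^i|^2\big)\le C\log T .
\end{equation}
The regret bound follows from $|\xh_k-\xh_k^o|^2\le\sum_i\pi_k^i|\delta_k^i|^2$.

For the last assertion, take $T_j=\lceil\exp(2^j)\rceil$. By Markov's inequality, the cumulative error at $T_j$ exceeds $j^22^j$ with probability at most $C/j^2$. The Borel--Cantelli lemma and monotonicity in $T$ complete the proof.
\end{proof}

\begin{rem}
If $F_k$ is uniformly invertible, the same bounds hold for the filtered estimate $\sum_i\pi_{k+1}^i(\xh_k^i+L_k^i\eps_k^i)$, since it equals $F_k^{-1}(\xh_{k+1}-G_ku_k)$.
\end{rem}

\subsection{Convergence of the noise covariance estimates}

Although the MDA regression is biased under feedback, its regressor still describes what can be learned.

\begin{thm}\label{thm:cov}
In the setting of Theorem~\ref{thm:main},
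\begin{equation}\label{eq:Dbound}
\E\sum_{k<T}|D_k(\hat\theta_k-\theta)|^2\le C\log T .
\end{equation}
If Assumption~\ref{as:pe} also holds, then $\E|\bar\theta_T-\theta|^2\le C'(\log T)/T$, where $C'$ depends also on $t$ and $\alpha'$. Furthermore, with probability one, $\bar\theta_k\to\theta$, and the single filter~\eqref{eq:akf} driven by $\bar\theta_k$ satisfies $P_k-P_k^o\to0$ and $\xh_k-\xh_k^o\to0$.
\end{thm}

\begin{proof}
Fix a trajectory and one ball. Consider the frozen model with noise covariances $\theta_j$ at time $j$, and compute the list of covariances $\Cov(Z_{k+l},Z_k)$, $0\le l\le s+1$, in two ways.

First, the list is linear in $\theta_k,\dots,\theta_{k+s+1}$, with bounded coefficients. It therefore differs from $D_k\theta_k$ by at most $C\sum_{j=k}^{k+s}|\sigma_j|$.

Second, Eq.~\eqref{eq:akf} is the exact Kalman filter of this model. Its measurements satisfy $y_j=H_j\xh_j+\eps_j$ and $\xh_{j+1}=F_j\xh_j+K_j\eps_j$, with independent innovations of covariance $S_j$. Since $Z_k$ annihilates free responses, it is a linear combination of $\eps_k,\dots,\eps_{k+s+1}$ in which the coefficient of $\eps_j$ is affine in $K_j$. The list is thus a polynomial in $(K_j,S_j)_{k\le j\le k+s+1}$, with bounded coefficients determined by the system matrices. The same polynomial evaluated at $(K_j^o,S_j^o)$ is $D_k\theta$.

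Comparing the two computations gives
\begin{equation}\label{eq:Dpath}
|D_k\tth_k|\le C\sum_{j=k}^{k+s+1}\big(|\Delta K_j|+|\Delta S_j|+|\sigma_j|\big).
\end{equation}
Lemma~\ref{lem:step} and Eq.~\eqref{eq:all} show that $\E\sum_{k<T}\sum_i\pi_k^i|\sigma_k^i|^2\le C\log T$. Square Eq.~\eqref{eq:Dpath}, multiply by $\pi_k^i$, and sum, using Eqs.~\eqref{eq:slow} and~\eqref{eq:all}. This gives $\E\sum_{k<T}\sum_i\pi_k^i|D_k\tth_k^i|^2\le C\log T$, and Eq.~\eqref{eq:Dbound} follows by convexity.

Under Assumption~\ref{as:pe},
\[
|\tth_k|^2\le C'\sum_{j=k}^{k+t}\big(|D_j\tth_j|^2+|\sigma_j|^2\big).
\]
The same summation yields $\E\sum_{k<T}|\hat\theta_k-\theta|^2\le C'\log T$, and convexity gives the mean square bound for $\bar\theta_T$. The Borel--Cantelli argument of Theorem~\ref{thm:main} shows that $|\bar\theta_k-\theta|=O(k^{-1/3})$ almost surely.

The sequence $\bar\theta_k$ is admissible. By Eqs.~\eqref{eq:dP1}, \eqref{eq:io} and~\eqref{eq:dL}, the errors $\Delta P_k$ and $\Delta K_k$ of its filter are $O(k^{-1/3})$. Since $|e_k|=O(\sqrt{\log k})$ almost surely, Eq.~\eqref{eq:delta} gives $\delta_k\to0$.
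\end{proof}

\section{Examples and Lower Bounds}\label{sec:ex}

The bounds in this section apply to all causal predictors, including those that know the feedback rule. We begin with the order in $T$.

\begin{prop}\label{prop:log}
There is a scalar open-loop system satisfying Assumptions~\ref{as:cov}--\ref{as:pe} for which every predictor has $\sup_{\theta\in\Theta}\Reg_T\ge c\log T$ for all $T\ge4$.
\end{prop}

\begin{proof}
Take $H_k=R=P_0=1$, $\xh_0=u_k=0$ and $Q\in[1,2]$. Let $F_k=1$ for even $k$ and $F_k=0$ for odd $k$. For $j\ge1$, we have $\xh^o_{2j+1}=\psi(Q)y_{2j}$ with $\psi(Q)=Q/(Q+1)$.

Give $Q$ a smooth prior that vanishes at the endpoints and has finite Fisher information, and condition on $y_{2j}=y$ with $1\le|y|\le2$. The conditional prior has Fisher information at most $C$. Given $Q$, the earlier measurements are independent of $y_{2j}$ and carry information at most $Cj$. The van Trees inequality~\cite{gill} bounds the Bayes risk for $\psi(Q)$ below by $(\E\psi')^2$ divided by the sum of these informations, which is at least $c/j$. Apply it to the estimator $\xh_{2j+1}/y$. Since $\Pr\{1\le|y_{2j}|\le2\}\ge c$, summation over $j$ finishes the proof.
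\end{proof}

Lemma~\ref{lem:obs} relies on windows whose probability is exponentially small in the dimension. The next result shows that an exponential loss cannot be avoided, even when only one sign is unknown.

\begin{thm}\label{thm:price}
For every integer $q\ge1$, there are two covariance pairs $\theta_\pm$ and two systems with $n=4q$, $p=2q$ and a constant nilpotent $F$, having the following properties.
\begin{enumerate}
\item[(i)] The first system satisfies Assumptions~\ref{as:cov}--\ref{as:inv} with constants independent of $q$. Every predictor has $\max_\pm\Reg_T\ge q(T-2)/16$ for $2\le T\le\frac12(5/4)^q$.
\item[(ii)] The second system satisfies the same assumptions, except that the Gramians $M_k$ are only almost surely nonsingular. They form a stationary sequence for $k\ge3$. The measurements have the same law under $\theta_+$ and $\theta_-$, and every predictor has $\max_\pm\Reg_T\ge q(T-2)/8$ for all $T\ge2$.
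\end{enumerate}
\end{thm}

\begin{proof}
Write $x=(x^1,x^2,x^3,x^4)$ and $y=(y^1,y^2)$, with blocks in $\R^q$. Let $Fx=(0,0,x^2,x^3)$, $R=I$, $P_0=I$, $\xh_0=0$ and $u_k=0$. Let $Q_\pm$ be the identity, except for the blocks $\Cov(w^1,w^2)=\Cov(w^2,w^1)=\pm I/2$.

In both systems $y_k^1=x_k^1+v_k^1$. Put $\zeta_k=y_k^1$ for $k\ge1$ and $\zeta_k=0$ for $k\le0$. The $\zeta_k$ with $k\ge1$ are independent $\N(0,2I)$ vectors. Define
\[
\Omega_k=\frac{\zeta_{k-2}\zeta_{k-1}^\top}{|\zeta_{k-1}|^2}\quad(k\ge3),\qquad \Omega_k=0\quad(k\le2),
\]
so that $\Omega_k\zeta_{k-1}=\zeta_{k-2}$ for all $k$. The two measurement rules are
\[
\text{(i)}\ \ H_kx=\big(x^1,\ x^4-\Omega_k'x^3\big),\qquad \text{(ii)}\ \ H_kx=\Big(x^1,\ \frac{x^4-\Omega_kx^3}{\sqrt{1+\|\Omega_k\|^2}}\Big),
\]
where $\Omega_k'=\Omega_k\mathbf 1\{\|\Omega_k\|\le2\}$.

In case (i), three steps of the free response reveal $x^1$, $x^4-\Omega_k'x^3$, $x^3-\Omega'_{k+1}x^2$ and $x^2$. The assumptions therefore hold with $a=1/2$, $b=3/2$, $s=2$, $\alpha=1/60$ and $\beta=\sqrt5$. The same triangular structure gives nonsingularity in case (ii), and stationarity is inherited from the $\zeta_k$.

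For $k\ge1$, Gaussian regression gives $x_k^2=\pm\zeta_k/4+\eta_k$, where the $\eta_k$ are independent $\N(0,\frac78I)$ vectors, independent of the $\zeta_j$. Couple the two hypotheses by using the same $\zeta_k$, $\eta_k$, $x_0$, $v_0^1$, $v_k^2$, $w_k^3$, $w_k^4$ and $\omega$. The parts of $x_k^3$ and $x_k^4$ that depend on the sign are then $\pm\zeta_{k-1}/4$ and $\pm\zeta_{k-2}/4$. They cancel in $x_k^4-\Omega_kx_k^3$. Thus the coupled measurements agree forever in case (ii). In case (i), they agree before the first time at which $\|\Omega_k\|>2$.

For $k\ge2$, we have $x_k^3=\pm\zeta_{k-1}/4+\eta_{k-1}+w^3_{k-1}$, and the last two terms are independent of $\F_k$. The third block of $\xh_k^o$ is therefore $\pm\zeta_{k-1}/4$. Whenever the measurements agree before time $k$, a predictor returns the same value under both hypotheses. Its two squared distances from the optimal predictions then sum to at least $|\zeta_{k-1}|^2/8$, which has mean $q/4$. This proves (ii).

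For (i), let $E_k$ be the event that $\|\Omega_j\|\le2$ for all $j<k$. It is independent of $\zeta_{k-1}$. For independent chi-square variables $\chi,\chi'$ with $q$ degrees of freedom,
\[
\Pr\{\|\Omega_j\|>2\}\le\Pr\{\chi>4\chi'\}\le\E\,e^{3(\chi-4\chi')/16}=(4/5)^q .
\]
Hence $\Pr(E_k)\ge1/2$ for $k<T\le\frac12(5/4)^q$, and the two regrets sum to at least $q(T-2)/8$.
\end{proof}

Taking $T$ near $\frac12(5/4)^q$ shows that the constant in Theorem~\ref{thm:main} is at least $c(5/4)^{p/2}$ for any algorithm, when $q$ is large. The delay in learning the sign is caused by feedback alone. In the frozen model of case (i), the statistic $(y_3^2)^\top y_1^1$ has mean $\pm q/2$ and variance $O(q)$. If the same matrices were replayed in open loop, four measurements would reveal the sign with probability $1-O(1/q)$.

\begin{rem}
Assumption~\ref{as:inv} cannot be deleted from Eq.~\eqref{eq:Dbound}. Let $n=p=2$, $H_k=I$ and $u_k=0$. For even $k\ge2$, let $F_k$ be the orthogonal projection onto $y_k^\perp$, and let $F_k=0$ otherwise. Consider $\theta=(I,2I)$ and $\theta'=(2I,I)$. Under either pair, for even $k\ge2$, the measurement $y_k$ is $\N(0,3I)$ independently of the past, and $y_{k+1}$ is conditionally $\N(0,3I+\frac23F_k)$. Only $y_0$ has different laws under the two pairs, so the laws of the whole record are equivalent. However, $|D_k(\theta-\theta')|\ge1$ for every odd $k$. No estimator can satisfy Eq.~\eqref{eq:Dbound} at both pairs.
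\end{rem}

\section{Conclusion}\label{sec:conc}

A recursive adaptive Kalman filter was constructed for Gaussian systems whose matrices depend causally on the measurements. Given known covariance bounds, boundedness, uniform observability and the invertibility condition of Assumption~\ref{as:inv}, its regret has the optimal order $\log T$ for every feedback rule. Persistent excitation is needed only to recover the covariances themselves. Feedback can bias the MDA method and can delay learning for a time exponential in the dimension. Without a uniform bound on the observability Gramian, it can prevent learning altogether.

The lower bounds use feedback designed to conceal the covariances. It remains to find natural restrictions on the feedback under which the constants are polynomial and a single local filter suffices. Accounting for the linearization error of the extended Kalman filter is another direction for future work.

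\end{document}
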